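# The Cost of an Unknown Kernel for a Strongly η-Monotone Variational-Like Inequality with an Interior Solution in a Euclidean Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations of a strongly $\eta$-monotone mapping $T$ are needed to solve its variational-like inequality when the kernel $\eta$ is not given. The domain is the unit ball of $\mathbb R^d$, $d\ge2$, and the solution has norm at most $r\le1/2$. The kernel satisfies the usual skew-symmetry and convexity conditions, and $\kappa$ is the ratio of a joint Lipschitz constant of $(T,\eta)$ to the modulus of monotonicity. For $r=1/2$, fixed $d$, and fixed accuracy at most $1/8$, the answer is $\Theta(\kappa^{(d-1)/2})$, even for randomized methods. A known kernel gives logarithmic dependence on $\kappa$. Under separate Lipschitz bounds on $T$ and $\eta$, which enter only through logarithms, a number of evaluations polynomial in $d$ and $\log\kappa$ suffices if $r\le\frac14\kappa^{-1/2}$. If $r\ge104\kappa^{-1/2}$, accuracy $r/4$ can require exponentially many in $d$.

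## 1. Introduction

In what follows $d\ge2$, $C$ is the closed unit ball of the Euclidean space $\mathbb R^d$, and $L^*$ is the transpose of a matrix $L$. Given $T:C\to\mathbb R^d$ and a *kernel* $\eta:C\times C\to\mathbb R^d$, the variational-like inequality [2] is the problem
$$\text{find } z\in C \text{ such that } \langle Tz,\eta(y,z)\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$

Fang and Huang [3] proved existence theorems for relaxed $\eta$-$\alpha$ monotone mappings, that is, under the condition $\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y)$. Wang, Marino, and Wang [1] gave a strongly convergent method for a generalized equilibrium problem containing (1.1) on a bounded domain. Their hypotheses include the following:

(C1) $\eta(x,y)+\eta(y,x)=0$ for all $x,y\in C$;

(C2) $x\mapsto\langle Tv,\eta(x,u)\rangle$ is convex for all $u,v\in C$.

Every step of their method uses $\eta$. We shall see, however, that for a strictly $\eta$-monotone mapping an interior solution of (1.1) is simply the zero of $T$. Thus $\eta$ certifies that the problem is well behaved but has no influence on the answer. This suggests a question: *what does it cost to find the solution if we know only that a suitable kernel exists?*

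Let $\kappa\ge1$, $\mu=1/\kappa$, and $0<r\le1/2$. We write $\mathcal P(\kappa,r)$ for the class of mappings $T$ for which some $\eta$ satisfies (C1), (C2), and the following:

(C3) $\langle Tx-Ty,\eta(x,y)\rangle\ge\mu\|x-y\|^2$ for all $x,y\in C$;

(C4) $|\langle Tx-Ty,\eta(u,v)\rangle|\le\|x-y\|\,\|u-v\|$ for all $x,y,u,v\in C$;

(C5) problem (1.1) has a solution $z$ with $\|z\|\le r$.

For $\eta(x,y)=x-y$, the number $\kappa$ is the usual condition number. The class is invariant under $(T,\eta)\mapsto(GT,(G^*)^{-1}\eta)$ for invertible $G$. For our result on small $r$ we also fix a scale:

(C6) $\|Tx-Ty\|\le\|x-y\|$ and $\|\eta(x,y)\|\le\Lambda\|x-y\|$ for all $x,y\in C$, where $\Lambda\ge1$.

A *method* knows the numerical parameters but not $\eta$. It evaluates $T$ at adaptively chosen points of $C$ and must return a point within $\varepsilon$ of $z$. Only evaluations are counted.

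When the kernel is known, cutting planes with accuracy certificates [4] need a number of evaluations proportional to $d$ and logarithmic in the other parameters; see Lemma 2.5. Logarithmic bounds also hold for contractions in a known Euclidean or $\ell_p$ norm [5, 6]. For general Brouwer problems at resolution $1/n$, the cost is of order $n^{d-1}$ in fixed dimension [7, 8].

The closest work on hidden linear structure known to us is the following. Bei, Chen, and Zhang [9] solve linear programs with unknown constraints by cutting in the space of coefficient matrices, and they prove an exponential lower bound for an oracle that reports only the index of an arbitrary violated constraint. Zhang et al. [10], building on [11], compute in polynomial time a distribution that satisfies a variational inequality in expectation against all affine self-maps of the domain. This solves our problem when $x\mapsto x-t\eta(x,z)$ is an affine self-map of $C$ for some $t>0$ that is not too small. In general it is not a self-map, and we show that the resulting obstruction cannot be removed.

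Our first method is the following. Put $h=\sqrt\mu/6$, choose a maximal $h$-separated subset $Y$ of the sphere $\partial C$, and evaluate $T$ on $Y$. Let $D_0$ be the set of affine mappings $W:\mathbb R^d\to\mathbb R^d$, with linear part $L$, such that
$$\langle Ty,Wy\rangle\ge\frac\mu8,\qquad\|L^*Ty\|\le2,\qquad\|L^*(Ty-Ty')\|\le2\|y-y'\|,\qquad\forall y,y'\in Y. \tag{1.2}$$
Let $|\cdot|_Y$ be the gauge of $\operatorname{conv}T(Y)$. For $n\ge1$, define
$$\begin{gathered}
W_n=\text{the centroid of }D_{n-1},\qquad x_n\in C\text{ with }W_nx_n=0,\\
C_n=\{W:\langle Tx_n,Wx_n\rangle\ge0\},\qquad D_n=D_0\cap\bigcap_{j=1}^nC_j,\\
z_n=\text{a minimizer of }|Tx|_Y\text{ over }x\in\{x_1,\dots,x_n\}.
\end{gathered} \tag{1.3}$$
The scheme stops if $Tx_n=0$.

Nested intersections as in [1, 12] are formed here in a space of affine mappings. Querying the zero of the current candidate is an idea from [9–11]. The new point is that the conditions (1.2) keep the zero of *every* candidate inside $C$. Their second-order error estimate follows the principle behind Dudley's approximation of convex bodies [13].

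We prove that (1.3) converges linearly after $(52\sqrt\kappa)^{d-1}$ initial evaluations (Theorem 3.1), and that the exponent of this initial cost is optimal (Theorem 3.2). Under (C6), a second method, based on the global Newton homotopy [14], avoids the exponential cost when $r\le\frac14\kappa^{-1/2}$ (Theorem 3.3). We know of no earlier determination of this exponent or of this threshold.

## 2. Preliminaries

We use two classical results.

**Lemma 2.1** (see [15]). *If the centroid of a convex body $K$ is not in the interior of a closed half-space $E$, then $\operatorname{vol}(K\cap E)\le(1-1/e)\operatorname{vol}K$.*

Note that $1-1/e<e^{-2/5}$.

**Lemma 2.2** (see [16, Proposition 2B.6]). *A continuous odd mapping from a sphere centered at the origin of $\mathbb R^d$ into $\mathbb R^d\setminus\{0\}$ has odd degree. Hence every mapping homotopic to it in $\mathbb R^d\setminus\{0\}$ meets every open ray from the origin.*

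Let $\mathcal K$ be the space of skew mappings $\zeta:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ that are affine in each variable. Its dimension is $d^2(d+1)/2$. Let $M_\zeta(x)$ be the linear part of $\zeta(\cdot,x)$. Then $M_\zeta$ is affine in $x$, and
$$\zeta(x,y)=M_\zeta(y)(x-y)=M_\zeta(x)(x-y). \tag{2.1}$$
We give $\mathcal K$ the norm $\|\zeta\|=\max_{x\in C}\|M_\zeta(x)\|$. Elements of $\mathcal K$ need not be functions of $x-y$, as the example $x-y+x\times y$ in $\mathbb R^3$ shows.

The next lemma says that (C1) and (C2) leave only finitely many free parameters. It assumes no continuity.

**Lemma 2.3.** *Assume (C1), (C2), and $\langle Tx-Ty,\eta(x,y)\rangle>0$ for $x\ne y$. If (1.1) has a solution $z\in\operatorname{int}C$, then $Tz=0$ and $\eta$ is the restriction of an element of $\mathcal K$. Moreover, $M_\eta(z)$ is invertible.*

*Proof.* Let $P$ be the orthogonal projection onto the span of $T(C)$. Each function $(x,y)\mapsto\langle Tv,\eta(x,y)\rangle$ is finite, convex in $x$, and concave in $y$. It is therefore continuous on $\operatorname{int}C\times\operatorname{int}C$ [17, Theorem 35.1], and so is $P\eta$. Strict monotonicity gives $P\eta(x,y)\ne0$ for $x\ne y$.

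On a small sphere $\|w\|=\rho$, consider
$$H_t(w)=P\eta(z+w,z-tw),\qquad0\le t\le1.$$
This homotopy avoids $0$, and $H_1$ is odd by (C1). By Lemma 2.2, $H_0$ meets every open ray. Thus $P=I$, and for every $v\ne0$ there is $x\ne z$ such that $\eta(x,z)$ is a positive multiple of $v$.

Now (1.1) gives $\langle Tz,v\rangle\ge0$ for all $v$, so $Tz=0$. Strict monotonicity then gives $\langle Tx,v\rangle>0$ for the point $x$ associated with $v$. Hence $T(C)$ lies in no closed half-space bounded by a hyperplane through $0$, and the convex cone it generates is $\mathbb R^d$.

By (C2), both $\langle v,\eta(\cdot,u)\rangle$ and $\langle-v,\eta(\cdot,u)\rangle$ are convex for every $v$. So $\eta$ is affine in its first variable and, by (C1), in its second. Finally, $M_\eta(z)w=\eta(z+w,z)\ne0$ for small $w\ne0$. □

For $T\in\mathcal P(\kappa,r)$, Lemma 2.3 and (C4) give
$$\|M_\eta(v)^*(Tx-Ty)\|\le\|x-y\|,\qquad\forall x,y,v\in C, \tag{2.2}$$
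first for interior $v$ and then by continuity.

The next estimate confines the global Newton path that starts near $z$.

**Lemma 2.4.** *Assume (C1)–(C6). If $x_0,x\in C$, $t\in[0,1]$, and $\|Tx-tTx_0\|\le\theta$, then*
$$\mu\min\{\|x-x_0\|,\|x-z\|\}^2\le\tfrac14\|x_0-z\|^2+2\Lambda\theta. \tag{2.3}$$

*Proof.* Put $g=Tx_0$. Applying (C3) to the pairs $(x,x_0)$ and $(x,z)$, we get
$$\begin{aligned}
\mu\|x-x_0\|^2&\le-(1-t)\langle g,\eta(x,x_0)\rangle+2\Lambda\theta,\\
\mu\|x-z\|^2&\le t\langle g,\eta(x,z)\rangle+2\Lambda\theta.
\end{aligned}$$
Multiply these inequalities by $t$ and $1-t$, respectively, and add. By (2.1), (2.2), and $Tz=0$,
$$\langle g,\eta(x,z)-\eta(x,x_0)\rangle=\langle M_\eta(x)^*(Tx_0-Tz),x_0-z\rangle\le\|x_0-z\|^2.$$
Since $t(1-t)\le1/4$, (2.3) follows. □

A pair $(x,y)\in C\times C$ is a *witness against* $\zeta\in\mathcal K$ if
$$\langle Tx-Ty,\zeta(x,y)\rangle<\frac\mu2\|x-y\|^2. \tag{2.4}$$
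A point $x\in C$ is a *$\delta$-solution for* $(\zeta,g)$ if $\langle Tx-g,\zeta(x,y)\rangle\le\delta$ for all $y\in C$. Part (a) below adapts the certificate argument of [4] to a kernel that may be wrong.

**Lemma 2.5.** *Assume (C1)–(C6), and let $\|\zeta\|\le2\Lambda$, $\|g\|\le1$, and $0<\delta<1$.*

(a) *With $O(d\log(2\Lambda\kappa/\delta))$ evaluations one can find a witness against $\zeta$ or a $\delta$-solution for $(\zeta,g)$.*

(b) *If $x$ is a $\delta$-solution for $(\zeta,g)$ and $\|x\|\le7/8$, then one more evaluation gives a witness, or else $\|Tx-g\|\le16\kappa\delta$.*

*Proof.* Put $Fx=M_\zeta(x)^*(Tx-g)$. By (2.1),
$$\langle Fx,x-y\rangle=\langle Tx-g,\zeta(x,y)\rangle,\qquad\langle Fx-Fy,x-y\rangle=\langle Tx-Ty,\zeta(x,y)\rangle.$$
On $C$ we have $\|Tx-g\|\le3$. The affine mapping $M_\zeta$ is bounded by $2\Lambda$ on $C$ and hence is $2\Lambda$-Lipschitz. So $\|F\|\le6\Lambda$ on $C$, and $F$ is $8\Lambda$-Lipschitz.

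(a) Let $E_0=C$, let $u_j$ be the centroid of $E_{j-1}$, and put
$$E_j=\{y\in E_{j-1}:\langle Fu_j,u_j-y\rangle\ge0\}.$$
If $Fu_j=0$, we return $u_j$. Otherwise, after $n$ steps, let
$$\beta=\max_{y\in C}\min_{j\le n}\langle Fu_j,u_j-y\rangle,$$
and let $y^*$ attain the maximum. If $\beta>0$, then $E_n$ contains $y^*+\frac{\beta}{12\Lambda}(C-y^*)$. Lemma 2.1 therefore gives $\beta\le\beta_n:=12\Lambda e^{-2n/(5d)}$.

By the minimax theorem there are convex weights $p_j$ such that
$$\sum_jp_j\langle Fu_j,u_j-y\rangle\le\beta_n,\qquad\forall y\in C.$$
Evaluate $T$ at $x=\sum_jp_ju_j$. If no pair $(u_j,x)$ is a witness, then
$$\frac\mu2\sum_jp_j\|u_j-x\|^2\le\sum_jp_j\langle Fu_j-Fx,u_j-x\rangle=\sum_jp_j\langle Fu_j,u_j-x\rangle\le\beta_n.$$
Consequently, for $y\in C$,
$$\langle Fx,x-y\rangle=\sum_jp_j\langle Fx,u_j-y\rangle\le\beta_n+16\Lambda\sqrt{2\kappa\beta_n}.$$
This is at most $\delta$ for some $n=O(d\log(2\Lambda\kappa/\delta))$.

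(b) If $\|M_\zeta(x)v\|<\mu/2$ for some unit vector $v$, then $(x+v/8,x)$ is a witness by (C6). Otherwise all singular values of $M_\zeta(x)$ are at least $\mu/2$. Testing the definition of a $\delta$-solution on the ball of radius $1/8$ about $x$ gives $\|Fx\|\le8\delta$. Hence $\|Tx-g\|\le16\kappa\delta$. □

If $\eta$ is known, take $\zeta=\eta$, $g=0$, and $\delta=\mu\varepsilon^2$. No witness exists, and (C3) shows that a $\delta$-solution lies within $\varepsilon$ of $z$. So $O(d\log(2\Lambda\kappa/\varepsilon))$ evaluations suffice. Condition (C6) is not essential for this benchmark: by (2.2), the field $M_\eta(x)^*Tx$ is bounded by $3/2$ and is $5/2$-Lipschitz, which is all that the proof of (a) needs.

## 3. Main Results

We begin with the convergence of (1.3), which does not require (C6).

**Theorem 3.1.** *Let $T\in\mathcal P(\kappa,1/2)$. Then $Y$ has at most $(52\sqrt\kappa)^{d-1}$ points and the scheme (1.3) is well defined. If it stops at step $n$, then $x_n=z$. Until it stops,*
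$$\|z_n-z\|\le600\,\kappa^3\exp\Big(-\frac{n}{5d(d+1)}\Big). \tag{3.1}$$

*Proof.* Put $W_0=\eta(\cdot,z)$, $L_0=M_\eta(z)$, and $A=L_0^*T$. By Lemma 2.3, (C3), and (2.2), the matrix $L_0$ is invertible, $A$ is $1$-Lipschitz, $Az=0$, and
$$\langle Tx,W_0x\rangle=\langle Ax,x-z\rangle\ge\mu\|x-z\|^2,\qquad\forall x\in C. \tag{3.2}$$
In particular, $Tx=0$ only for $x=z$. Also $\|Ax\|\le3/2$ on $C$, and $\langle Ty,W_0y\rangle\ge\mu/4$ on $\partial C$. Thus $W_0\in D_0$.

The open balls of radius $h/2$ about the points of $Y$ are disjoint and lie in the shell with radii $1\pm h/2$. Comparing volumes gives
$$|Y|\le2d(1+2/h)^{d-1}\le(52\sqrt\kappa)^{d-1}.$$
The rest of the argument has four steps.

*Step 1. For each $x\in\partial C$ there are convex weights $(p_y)_{y\in Y}$ such that the linear part $L$ of every $W\in D_0$ satisfies*
$$\sum_yp_y\langle Ty,L(y-x)\rangle\le\frac{\mu}{12}. \tag{3.3}$$

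Every unit vector is within $h$ of $Y$, so the support function of $\operatorname{conv}Y$ is at least $1-h^2/2$ on $\partial C$. We may therefore choose the weights so that
$$m:=\sum_yp_yy=(1-h^2/2)x.$$
Then $\sum_yp_y\|y-m\|^2=1-\|m\|^2\le h^2$. By (1.2),
$$\begin{aligned}
\sum_yp_y\langle Ty,L(y-m)\rangle&=\frac12\sum_{y,y'}p_yp_{y'}\langle Ty-Ty',L(y-y')\rangle\\
&\le\sum_{y,y'}p_yp_{y'}\|y-y'\|^2\le2h^2.
\end{aligned}$$
Also $\sum_yp_y\langle Ty,L(m-x)\rangle\le2\|m-x\|=h^2$. Since $3h^2=\mu/12$, we obtain (3.3).

*Step 2. Every $W\in D_0$ has a zero in $\operatorname{int}C$.*

If $Wx=0$ for some $x\in\partial C$, then $Wy=L(y-x)$, and (3.3) contradicts the first condition in (1.2). So no member of $D_0$ vanishes on $\partial C$.

Fix $W\in D_0$. The mappings $(1-t)W_0+tW$, $0\le t\le1$, belong to the convex set $D_0$. Let $J$ be the set of $t$ for which this mapping has a zero in $C$. Then $0\in J$, and $J$ is closed by compactness.

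For $t\in J$ the zero is interior. The linear part is invertible, because otherwise a line of zeros would meet $\partial C$. Hence $J$ is also open in $[0,1]$, and so $1\in J$.

*Step 3. For every $g\in\mathbb R^d$,*
$$\tfrac23\|L_0^*g\|\le|g|_Y\le9\kappa\|L_0^*g\|. \tag{3.4}$$

Let $v$ be a unit vector, and choose $x\in\partial C$ with $x-z=sv$, where $0<s\le3/2$. With the weights from Step 1,
$$s\sum_yp_y\langle Ay,v\rangle=\sum_yp_y\langle Ay,y-z\rangle-\sum_yp_y\langle Ay,y-x\rangle\ge\frac\mu4-\frac\mu{12}=\frac\mu6.$$
Hence $\max_{y\in Y}\langle Ay,v\rangle\ge\mu/9$. Thus $\operatorname{conv}A(Y)$ contains the ball of radius $\mu/9$ about $0$, and it is contained in the ball of radius $3/2$. Since $L_0$ is invertible, (3.4) follows.

*Step 4. The estimate (3.1) holds.*

On the $d(d+1)$-dimensional space of affine mappings, define
$$\|W\|_T=\max_{x,x'\in C}|\langle Tx,Wx'\rangle|.$$
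This is a norm because $T(C)$ is compact and spans $\mathbb R^d$. It is used only in the analysis.

Let $W\in D_0$. Step 2 gives $\|Wx'\|$ the form $\|L(x'-x_W)\|$ with $x_W\in C$; more precisely, $Wx'=L(x'-x_W)$. By (1.2) and (3.4),
$$\|W\|_T\le2\max_{x\in C}\|L^*Tx\|\le4\max_{x\in C}|Tx|_Y\le54\kappa. \tag{3.5}$$

Conversely, suppose that $\|E\|_T\le\mu/12$. The linear part $E'$ of $E$ satisfies $\|E'^*Tx\|\le\mu/12$ on $C$, because $E'v=(Ev-E(-v))/2$. Distinct points of $Y$ are at distance at least $h\ge\mu/6$. It follows that $W_0+E$ satisfies all three conditions in (1.2). So $D_0$ is a convex body.

Let $\Delta_n=\min_{j\le n}\|x_j-z\|$, which lies in $(0,3/2]$ until the scheme stops. By (3.2) and the preceding paragraph, $D_n$ contains the $\|\cdot\|_T$-ball about $W_0$ of radius $\mu\Delta_n^2/27$. Together with Step 2, this shows inductively that the scheme is well defined.

The boundary of $C_n$ passes through $W_n$. Lemma 2.1 and (3.5) give
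$$\frac{\Delta_n^2}{1458\,\kappa^2}\le\exp\Big(-\frac{2n}{5d(d+1)}\Big).$$
Finally, (3.2), (3.4), and the choice of $z_n$ give
$$\|z_n-z\|\le\kappa\|Az_n\|\le\tfrac32\kappa\min_{j\le n}|Tx_j|_Y\le\tfrac{27}2\kappa^2\Delta_n.$$
The last two estimates imply (3.1). □

The next theorem shows that the exponent of the initial cost cannot be improved.

**Theorem 3.2.** *Let $\kappa\ge3$, $0<r\le1/2$, and $0<\varepsilon\le r/4$. Suppose that a randomized method uses at most $n$ evaluations and, for every $T\in\mathcal P(\kappa,r)$, returns a point within $\varepsilon$ of $z$ with probability at least $1/2$. Then*
$$n\ge\frac14\Big(\frac{r\sqrt\kappa}{52}\Big)^{d-1}. \tag{3.6}$$
*The bound already holds for $C^\infty$ mappings with kernels $Q'(x-y)$, where $Q'$ is symmetric positive definite, that satisfy (C6) with $\Lambda=\sqrt\kappa$.*

*Proof.* Write $x=(x',x_d)$. Put
$$o=(0,2),\qquad\tau=3/\kappa,\qquad w=10\sqrt\tau.$$
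Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $|\chi'|\le2$. For $z=(z',0)$ with $\|z'\|\le r$, let
$$u=\frac{z-o}{\|z-o\|},\qquad Q=I-(1-\tau)uu^*,\qquad\|x\|_Q=\langle Qx,x\rangle^{1/2},$$
and define
$$S_zx=o+\chi\Big(\frac{\|x-z\|_Q}{w}\Big)(z-o),\qquad T_z=I-S_z,\qquad\eta(x,y)=\tfrac23Q(x-y). \tag{3.7}$$

*Step 1. $T_z\in\mathcal P(\kappa,r)$.*

We have $\tau I\preceq Q\preceq I$, $\|z-o\|<2.1$, and $\|z-o\|_Q<2.1\sqrt\tau$. Hence $S_z$ is $\frac12$-Lipschitz for $\|\cdot\|_Q$, and $S_zz=z$. Therefore
$$\langle T_zx-T_zy,\eta(x,y)\rangle\ge\tfrac13\|x-y\|_Q^2\ge\mu\|x-y\|^2.$$
The mapping $T_z$ is $\frac32$-Lipschitz for $\|\cdot\|_Q$, so the Cauchy–Schwarz inequality for $Q$ gives (C4). Conditions (C1), (C2), and (C5) are immediate.

The Euclidean Lipschitz constant of $T_z$ is at most $1+4.2/w\le\sqrt\kappa$. So the pair $(T_z/\sqrt\kappa,\sqrt\kappa\,\eta)$ also satisfies (C6) with $\Lambda=\sqrt\kappa$. This rescaling does not affect the rest of the argument.

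*Step 2. For $x\in C$, put $\pi(x)=2x'/(2-x_d)$. Then $T_zx=x-o$ unless $\|\pi(x)-z'\|<3w$.*

If $T_zx\ne x-o$, then $\|x-z\|_Q<w$. Thus $x-o=t(z-o)+\xi$ for some real $t$ and some $\xi$ with $\|\xi\|<w$. In coordinates, $x'=tz'+\xi'$ and $2-x_d=2t-\xi_d$. Hence
$$\pi(x)-z'=\frac{2\xi'+\xi_dz'}{2-x_d}.$$
Since $2-x_d\ge1$, this vector has norm less than $3w$.

*Step 3. The estimate (3.6) holds.*

Choose $z'$ uniformly in the ball of radius $r$ in $\mathbb R^{d-1}$, and fix the random choices of the method. Run the method on the mapping $x\mapsto x-o$, stopping after at most $n$ evaluations. Its queries and its output, if any, do not depend on $z$.

By Step 2, the run on $T_z$ is identical except with probability at most $n(3w/r)^{d-1}$. A fixed output is within $\varepsilon$ of $z$ with probability at most $(\varepsilon/r)^{d-1}\le1/4$. Averaging over the random choices gives
$$\tfrac12\le n(3w/r)^{d-1}+\tfrac14.$$
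Since $3w<52/\sqrt\kappa$, (3.6) follows. □

The bound (3.6) says nothing when $r\sqrt\kappa$ is small. In that range the problem is in fact easy.

**Theorem 3.3.** *Let $0<\varepsilon\le1$ and $\ell=\log(2\Lambda\kappa/\varepsilon)$. Put $m=1$ if $r\le\frac14\kappa^{-1/2}$, and $m=(1+8r\sqrt\kappa)^d$ otherwise. There is a deterministic method that, for every $T$ satisfying (C1)–(C6) with some kernel, returns a point within $\varepsilon$ of $z$ after*
$$O\big((m+d^3\ell)\,d\,\ell^2\big) \tag{3.8}$$
*evaluations. The implied constant is absolute.*

*Proof.* Put $\rho=\sqrt\mu/4$ and $\delta=\varepsilon\mu^2/(1000\Lambda)$.

*Step 1. Given $\|\zeta\|\le2\Lambda$ and $\|x_0\|\le1/2$, a procedure using $O(d\ell^2)$ evaluations returns a witness against $\zeta$, returns a point within $\varepsilon$ of $z$, or reports failure.*

Let $g=Tx_0$, so that $\|g\|\le1$. For $t\in[0,1)$, let $x(t)$ denote the $\delta$-solution for $(\zeta,tg)$ supplied by Lemma 2.5(a), and put $x(1)=x_0$. The procedure stops whenever it finds a witness.

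First compute $x(0)$. If $\|x(0)\|\le3/4$, apply Lemma 2.5(b). In the absence of a witness, (C3) and (C6) give
$$\|x(0)-z\|\le\kappa\Lambda\|Tx(0)\|\le16\Lambda\kappa^2\delta\le\varepsilon,$$
and we return $x(0)$.

If $\|x(0)\|>3/4$, bisection with $O(\ell)$ calls to Lemma 2.5(a) gives $s<t\le s+\delta$ such that $p=x(s)$ and $q=x(t)$ satisfy
$$\|p\|>3/4\ge\|q\|.$$
If $(p,q)$ is not a witness, then
$$\begin{aligned}
\frac\mu2\|p-q\|^2&\le\langle Tp-sg,\zeta(p,q)\rangle+\langle Tq-tg,\zeta(q,p)\rangle+(s-t)\langle g,\zeta(p,q)\rangle\\
&\le2\delta+4\Lambda\delta\le6\Lambda\delta.
\end{aligned}$$
Thus $\|p-q\|\le1/8$ and $\|p\|\le7/8$. Apply Lemma 2.5(b) to $p$. If this gives no witness, report failure. In that case
$$\|p\|>3/4,\qquad\|Tp-sTx_0\|\le16\kappa\delta. \tag{3.9}$$

*Step 2. The procedure does not fail if $\|x_0-z\|\le\rho$.*

Both $x_0$ and $z$ have norm at most $1/2$. If (3.9) held, Lemma 2.4 would give
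$$\frac\mu{16}<\frac\mu{64}+32\Lambda\kappa\delta\le\frac\mu{64}+\frac{32\mu}{1000},$$
which is false.

*Step 3. The candidate kernel changes only $O(d^3\ell)$ times.*

Start with the body $\{\zeta\in\mathcal K:\|\zeta\|\le2\Lambda\}$, and always use the centroid of the current body as the candidate. When a witness $(x,y)$ is found, intersect the body with
$$\Big\{\zeta:\langle Tx-Ty,\zeta(x,y)\rangle\ge\frac\mu2\|x-y\|^2\Big\}.$$
This half-space excludes the centroid. By Lemma 2.3, (C3), and (C6), the ball of radius $\mu/2$ about $\eta$ lies in the initial body and in every such half-space. By Lemma 2.1, the number of witnesses is at most
$$\tfrac52\dim\mathcal K\cdot\log(4\Lambda\kappa)=O(d^3\ell).$$

*Step 4. The complete method.*

Choose a $\rho$-net of the ball of radius $r$, contained in that ball and having at most $m$ points. If $r\le\rho$, take $\{0\}$. Run the procedure from the net points in turn. After a witness, update $\zeta$ and repeat from the same point. After a failure, move to the next point.

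Some net point is within $\rho$ of $z$, so by Steps 2 and 3 the method eventually returns a point. By Step 1, that point is within $\varepsilon$ of $z$. There are at most $m+O(d^3\ell)$ calls to the procedure, which proves (3.8). □

**Corollary 3.4.** *Let $\kappa\ge3$ and $0<\varepsilon\le1/8$. The least worst-case number $N$ of evaluations for $\mathcal P(\kappa,1/2)$ satisfies*
$$\frac14\Big(\frac{\sqrt\kappa}{104}\Big)^{d-1}\le N\le(52\sqrt\kappa)^{d-1}+\Big\lceil5d(d+1)\log\frac{600\kappa^3}{\varepsilon}\Big\rceil.$$
*This holds both for deterministic methods and for randomized methods with success probability at least $1/2$. In particular, $N=\Theta(\kappa^{(d-1)/2})$ for fixed $d$ and $\varepsilon$.*

*Proof.* Combine Theorems 3.1 and 3.2. □

**Corollary 3.5.** *Consider the class given by (C1)–(C6), with $\kappa\ge3$, $\Lambda\ge\sqrt\kappa$, and $0<\varepsilon\le r/4$. If $r\sqrt\kappa\le1/4$, then $O(d^4\log^3(2\Lambda\kappa/\varepsilon))$ evaluations suffice. If $r\sqrt\kappa\ge104$, then at least $2^{d-3}$ are necessary.*

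*Proof.* Apply Theorem 3.3 with $m=1$, and Theorem 3.2. □

**Corollary 3.6.** *Let $\gamma\ge1$ and $0<\varepsilon\le1/8$. Consider mappings $S:C\to\mathbb R^d$ that have a fixed point of norm at most $1/2$ and are $\frac12$-contractions for some unknown Euclidean norm satisfying $\gamma^{-1}\|x\|\le\|x\|_Q\le\|x\|$. The worst-case number of evaluations needed to locate the fixed point within $\varepsilon$ lies between*
$$\tfrac14(\gamma/61)^{d-1}\qquad\text{and}\qquad(91\gamma)^{d-1}+O\big(d^2\log(\gamma/\varepsilon)\big).$$

*Proof.* As in Step 1 of Theorem 3.2, $I-S\in\mathcal P(3\gamma^2,1/2)$, so Theorem 3.1 gives the upper bound. The mappings $S_z$ in (3.7), with $\kappa=3\gamma^2$, belong to the present class and give the lower bound. □

If $S(C)\subset C$ as well, Picard iteration needs only $O(\log(\gamma/\varepsilon))$ evaluations and does not use the norm. The term $\gamma^{d-1}$ is therefore the price of allowing the orbit to leave the domain.

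**Remark 3.7.** The results have the following limits.

(i) The exponent is determined exactly for $r=1/2$. For intermediate radii, in the setting of Corollary 3.5, Theorems 3.2 and 3.3 place the cost between the powers $d-1$ and $d$ of $r\sqrt\kappa$, up to logarithms and factors depending on $d$. We have not closed this gap.

(ii) If $T$ and $\eta$ are both required to be $1$-Lipschitz, Theorem 3.1 still applies. The pairs $(T_z/\sqrt\kappa,\eta)$ from (3.7) then have modulus $\kappa^{-3/2}$. For this smaller class they give only the exponent $(d-1)/3$ in the reciprocal modulus.

(iii) The bounds count exact evaluations of $T$. They make no claim about the arithmetic cost of computing centroids.
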